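# ON THE EXACT ORDER OF OPTIMALITY CONDITIONS FOR GENERIC VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study generic $C^\infty$ problems with $p\ge2$ objectives on an $n$-dimensional manifold without boundary. For every $k$, we find all $(n,p)$ for which derivatives up to order $k$ distinguish locally properly efficient solutions from the other locally weakly efficient solutions. With $s=\min\{n,p-1\}$, this happens exactly when $s\le 2\lceil k/2\rceil+k(p-s)+(\lfloor k/2\rfloor+1)(n-s)$. The second order necessary condition of Lee and Kim makes this distinction exactly when $3n\le2p+2$ or $n\ge2p-6$. For the same generic problems, we also find the least orders at which necessary conditions for local proper and weak efficiency become sufficient.

*2020 Mathematics Subject Classification:* Primary 90C29; Secondary 90C46, 58K40.

*Key words and phrases:* vector optimization problem, properly efficient solutions, higher order optimality conditions, generic problems, jets.

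## 1. Introduction and preliminaries

When several objectives are minimized together, an efficient solution may still be a poor choice, because one objective can be improved at a comparatively negligible cost in the others. Kuhn and Tucker [1] excluded such solutions by a condition on gradients, and Geoffrion [2] excluded them by bounding the trade-offs. The two notions differ (see [3]). Geoffrion's has the direct meaning, so one would like to recognize it from derivatives.

Lee and Kim [4] proved a second order necessary condition for Geoffrion's proper efficiency, and showed by an example that it can reject an efficient solution. Many other second order conditions for vector problems are now known (see [5]-[7]). For arbitrary smooth problems, no condition of finite order rejects all improper solutions. Indeed, $0$ is efficient and improper for $(-t^{2k},t^{2k+2})$, and this map agrees to order $k$ with the zero map.

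It is therefore natural to consider generic problems. For scalar problems, second order conditions are generically decisive [8, 9]. Smale [10] began the generic study of vector problems, and Wan [11] gave algebraic criteria on finite jets for local Pareto optimality of generic maps.

In this paper we determine how many derivatives are needed to recognize proper efficiency. For generic problems with $p$ objectives on an $n$-dimensional manifold without boundary, we show that order $k$ singles out the locally proper solutions among the locally weakly efficient ones if and only if
$$s\le 2\lceil k/2\rceil+k(p-s)+(\lfloor k/2\rfloor+1)(n-s),\qquad s:=\min\{n,p-1\}\tag{1.1}$$
(Theorems 2.1 and 3.1). No assumption is made on the rank of the Jacobian. We then find the exact dimensions in which [4, Theorem 2.1] has such a generic converse (Theorems 2.2 and 3.2). Finally, we find the exact orders needed when weak efficiency is not known in advance (Theorems 2.3 and 3.3). The principle that some finite order suffices for efficiency goes back to Wan.

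Our main tool is a count of conditions on Taylor coefficients, one degree at a time. The sequences used in it are modelled on Kuo's criterion for sufficiency of jets [12], and the count is in the spirit of Thom's stabilization of jets [13]. Our examples are unfoldings of the kind used by Morin [14].

Let $S$ be a $C^\infty$ manifold without boundary, of dimension $n\ge1$. For example, $S$ may be defined by regular equality constraints. Let $p\ge2$ and $f\in C^\infty(S,\mathbb R^p)$. Our problem is
$$\text{(VP)}\qquad\text{Minimize } f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to } x\in S.$$
To study $\bar x\in S$, we use a chart in which $\bar x=0$, and subtract a constant so that $f(0)=0$. Inequalities between vectors are componentwise, and $\max z$ is the largest component of $z$. We write $e=(1,\dots,1)$, and $\Delta$ for the unit simplex.

**DEFINITION 1.1.** The point $0$ is

(1) *weakly efficient* if there is no $x$ with $f(x)<0$;

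(2) *efficient* if there is no $x$ with $f(x)\le0$ and $f(x)\ne0$;

(3) *properly efficient* if there is $M>0$ such that $-\min f(x)\le M\max f(x)$ whenever $\min f(x)<0$.

We add the word *locally* when $x$ is restricted to a neighborhood of $0$.

For $\varepsilon\ge0$ put $M_\varepsilon z=z+\varepsilon(\sum_i z_i)e$. This symmetric map multiplies $e$ by $1+p\varepsilon$ and fixes $e^\perp$. The next lemma is a known form of Henig's description of proper efficiency [15].

**LEMMA 1.1.** *The point $0$ is (locally) properly efficient for $f$ if and only if it is (locally) weakly efficient for $M_\varepsilon f$ for some $\varepsilon>0$.*

*Proof.* Let $z=f(x)$, $a=-\min z$ and $b=\max z$. If $M_\varepsilon z<0$, then $a>0$ and $b<\varepsilon pa$. For $\varepsilon=1/(pM)$ this contradicts $a\le Mb$. Conversely, $\max M_\varepsilon z\ge0$ and $\sum z_i\le(p-1)b-a$ give $\varepsilon a\le(1+\varepsilon(p-1))b$. $\square$

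So if $0$ is not locally properly efficient, there are $x_j\to0$ with $f(x_j)\ne0$ and $f(x_j)/|f(x_j)|\to d\le0$. We call this an *improper sequence*.

**DEFINITION 1.2.** For $k\ge1$ we consider the following conditions at $0$.

- $(W_k)$: $\ \liminf_{x\to0}\max f(x)/|x|^k\ge0$.
- $(P_k)$: $\ M_{\varepsilon_0}f$ satisfies $(W_k)$ for some $\varepsilon_0>0$.
- $(L)$: if $f'(0)v=0$ and $z=f'(0)u+f''(0)(v,v)\le0$, then $z=0$.

These conditions do not depend on the chart. The first two depend only on the $k$-jet of $f$, that is, its Taylor polynomial of degree $k$. They are necessary for local weak and local proper efficiency, respectively. Condition $(L)$ is the conclusion of [4, Theorem 2.1] written in a chart. It follows from $(P_2)$ by restricting $f$ to the parabola $\tau v+\tau^2u/2$.

**REMARK 1.1.** Let $0\le\varepsilon<\varepsilon_0$. There is $c>0$ such that $M_\varepsilon z\le0$ implies $\max M_{\varepsilon_0}z\le-c|z|$. Hence under $(P_k)$,
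$$x_j\to0\ \text{ and }\ M_\varepsilon f(x_j)\le0\quad\Longrightarrow\quad f(x_j)=o(|x_j|^k).\tag{1.2}$$
In particular, $M_\varepsilon f$ satisfies $(W_k)$, and $f(x_j)=o(|x_j|^k)$ along every improper sequence.

We use these standard facts on semialgebraic sets [16].

- Sets defined by first order formulas over the ordered field $\mathbb R$ are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection.
- Dimensions add over the fibers of semialgebraic maps, and $\dim(\operatorname{cl}X\setminus X)<\dim X$ for $X\ne\emptyset$.
- A polynomial map into $\mathbb R^q$ sends the points where its rank is at most $q-j$ to a set of codimension at least $j$.

Also, the $p\times n$ matrices of rank at most $\rho\le\min\{n,p\}$ have codimension $(n-\rho)(p-\rho)$.

Let $J^k$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^p$ of degree at most $k$ which vanish at $0$. A property holds for *generic* $f$ if it holds on an open dense subset of $C^\infty(S,\mathbb R^p)$ in the Whitney topology.

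**REMARK 1.2.** Let $B\subset J^k$ be semialgebraic of codimension greater than $n$. Cover $S$ by a locally finite family of compact pieces of charts. For generic $f$, the $k$-jet of $f-f(x)$ at $x$ lies outside $\operatorname{cl}B$ at every point of every piece. Indeed, this is an open condition, and it is dense by Thom's transversality theorem [17] applied to the strata of $\operatorname{cl}B$.

## 2. Optimality conditions of order $k$ for generic problems

We begin with the count of conditions. For $q=0,1,2$ and $l\ge1$, let $\Lambda^q_l(f)$ be the set of limits of sequences $\Pi_j$ of orthogonal projections of rank $q$ in $\mathbb R^p$ for which there are $x_j\to0$, $x_j\neq0$, with
$$f(x_j)=o(|x_j|^l),\qquad \Pi_jf'(x_j)=o(|x_j|^{l-1}).$$
Consider the conditions
$$(A_l)\ \Lambda^0_l\ne\emptyset,\qquad(B_l)\ \Lambda^1_l\ne\emptyset,\qquad(C_l)\ \Lambda^1_l\text{ is infinite},\qquad(D_l)\ \Lambda^2_l\ne\emptyset.$$
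Each is a semialgebraic condition on the $l$-jet and is invariant under invertible linear maps of $\mathbb R^p$. Each implies $(A_l)$, and also its own versions of lower order.

**LEMMA 2.1.** *Fix $P\in J^{l-1}$. In the space $\mathcal H$ of homogeneous polynomial maps of degree $l$, the maps $H$ for which $P+H$ satisfies $(A_l)$, $(B_l)$, $(C_l)$, $(D_l)$ form sets of codimension at least*
$$p-n+1,\qquad1,\qquad2,\qquad n-p+3,$$
*respectively.*

*Proof.* Let $\Pi$ range over the orthogonal projections of rank $q$. The semialgebraic set
$$X=\left\{\left(|x|,\frac{x}{|x|},\Pi,\frac{P(x)}{|x|^l},\frac{\Pi P'(x)}{|x|^{l-1}}\right):x\ne0\right\}$$
has dimension $n+q(p-q)$. The part $X_0$ of its closure where the first coordinate vanishes is disjoint from $X$. So $\dim X_0\le n-1+q(p-q)$.

If $\Pi\in\Lambda^q_l(P+H)$, then passing to a subsequence gives $(0,v,\Pi,z,Z)\in X_0$ with
$$H(v)=-z,\qquad\Pi H'(v)=-Z.\tag{2.1}$$
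The value $H(v)$ and the restriction of $H'(v)$ to $v^\perp$ can be prescribed freely: take $H(x)=\langle v,x\rangle^{l-1}Bx$ with $B$ linear. Thus for a given point of $X_0$, (2.1) imposes at least $p+q(n-1)$ independent conditions on $H$. The pairs in $X_0\times\mathcal H$ satisfying (2.1) therefore form a set of dimension at most
$$\dim\mathcal H-\big[p+(q-1)(n-1)-q(p-q)\big].$$
The bracket equals $p-n+1$, $1$ and $n-p+3$ for $q=0,1,2$. Projection to $\mathcal H$ gives the bounds for $(A_l)$, $(B_l)$ and $(D_l)$. Under $(C_l)$ the fiber over $H$ is infinite, so it has positive dimension. This raises the bound from $1$ to $2$. $\square$

**LEMMA 2.2.** *Let a smooth map $G$ satisfy $(W_k)$, and put $\varphi=\max G$. Suppose that $u_j\to0$, $u_j\ne0$ and $\varphi(u_j)=o(|u_j|^k)$. Then there are $x_j\to0$, $x_j\ne0$, and $\mu_j\in\Delta$ such that*
$$\varphi(x_j)\le\varphi(u_j),\qquad\varphi(x_j)=o(|x_j|^k),\qquad\mu_j^TG'(x_j)=o(|x_j|^{k-1}),$$
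*and $\mu_j$ is supported on the indices $i$ with $G_i(x_j)=\varphi(x_j)$.*

*Proof.* Put $\rho_j=|u_j|$. Choose positive $\eta_j\to0$ such that $\varphi(u_j)<\eta_j\rho_j^k$, and $\varphi\ge-\eta_j\rho_j^k$ on the closed ball with center $u_j$ and radius $\rho_j/2$. Let $x_j$ minimize
$$\varphi(x)+8\eta_j\rho_j^{k-2}|x-u_j|^2$$
on this ball. The boundary values exceed $\varphi(u_j)$, so $x_j$ is interior. The multiplier rule for a maximum of smooth functions gives $\mu_j$ with $|\mu_j^TG'(x_j)|\le8\eta_j\rho_j^{k-1}$. $\square$

We call $f$ *$k$-deceptive* at $0$ if it satisfies $(P_k)$ and $0$ is locally weakly efficient, but not locally properly efficient. From now on $m=\lfloor k/2\rfloor$. Let $\sigma(x)$ be the distance, in operator norm, from $f'(x)$ to the matrices of rank at most $p-2$. Then $\sigma(x)^2$ is the second smallest eigenvalue of $f'(x)f'(x)^T$.

**LEMMA 2.3.** *Suppose that $(P_k)$ holds and $0$ is not locally properly efficient. Then $(B_k)$ holds. If $f$ is $k$-deceptive, then $(C_k)$ and $(D_{m+1})$ hold, and for $k\ge2$ every improper sequence satisfies $\sigma(x_j)=o(|x_j|^{k/2})$.*

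*Proof.* Let $0<\varepsilon<\varepsilon_0$. By Lemma 1.1 and Remark 1.1, Lemma 2.2 applies to $G=M_\varepsilon f$ with $\varphi(u_j)<0$. By (1.2), $f(x_j)=o(|x_j|^k)$. The vectors $\lambda_j=M_\varepsilon\mu_j=\mu_j+\varepsilon e$ then give $(B_k)$.

Now let $f$ be $k$-deceptive. If all components of $\mu_j$ were positive, then $M_\varepsilon f(x_j)$, and hence $f(x_j)$, would be a negative multiple of $e$. This is impossible for large $j$. So every limit point $\lambda$ of $\lambda_j$ satisfies
$$\frac{\min\lambda}{\sum_i\lambda_i}=\frac{\varepsilon}{1+p\varepsilon}.$$
Different values of $\varepsilon$ give different lines $\mathbb R\lambda$, which proves $(C_k)$.

Next let $x_j$ be any improper sequence, with limit direction $d$. Put $\theta=k/2$ if $k\ge2$, and $\theta=0$ if $k=1$. Since $\theta\ge m$ and $k\ge m+1$, it remains to prove $\sigma(x_j)=o(|x_j|^\theta)$.

Suppose that $\sigma(x_j)\ge c|x_j|^\theta$ along a subsequence, with $c>0$. Take unit eigenvectors for the smallest eigenvalue of $f'(x_j)f'(x_j)^T$. We may assume that they converge to some $\lambda$. For $u\in\lambda^\perp$ and $\delta_j>0$, there are $\xi_j$ with
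$$f'(x_j)\xi_j=\delta_j(u+o(1)),\qquad|\xi_j|\le c^{-1}|u|\,\delta_j|x_j|^{-\theta}.$$
When $\delta_j=O(|x_j|^k)$, we have $\xi_j=O(|x_j|)$ and
$$f(x_j+\xi_j)=f(x_j)+\delta_j\big(u+o(1)+O(\delta_j|x_j|^{-k})\big).$$

If $\lambda^\perp$ contains a nonzero $u\le0$, take $\delta_j=\eta|x_j|^k$ with $\eta>0$ small. Since $M_{\varepsilon_0}u<0$, this contradicts $(P_k)$.

Otherwise all components of $\lambda$ are nonzero and of one sign. Then $u=-d-\beta e$ lies in $\lambda^\perp$ for some $\beta>0$. Taking $\delta_j=|f(x_j)|=o(|x_j|^k)$ gives $f(x_j+\xi_j)=\delta_j(-\beta e+o(1))<0$. This contradicts local weak efficiency. $\square$

Let $V_k\subset J^k$ be the set of jets satisfying $(C_k)$ and $(D_{m+1})$, and put
$$b_k=k(p-s+1)+(m+2)(n-s).$$
By $(A_1)$ and $(D_1)$, every jet in $V_k$ has $\operatorname{rank}f'(0)\le s-1$. Let $N=\ker f'(0)$. Let $Q$ be the quadratic map from $N$ to $\mathbb R^p/\operatorname{im}f'(0)$ induced by $\frac12f''(0)$.

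For odd $k$, we call a jet in $V_k$ *ordinary* if $\operatorname{rank}f'(0)=s-1$ and, in the case $k\ge3$ and $n\ge p$, the following also holds. There is $v\in N\setminus\{0\}$ with $Q(v,\cdot)=0$ such that the induced pair $\bar Q$ of quadratic forms on $N/\mathbb Rv$ satisfies:

(i) some linear combination of the two forms is nondegenerate;

(ii) $\bar Q$ is a submersion at each of its nonzero zeros.

**LEMMA 2.4.** *The set $V_k$ has codimension at least $b_k$. For odd $k$, its jets which are not ordinary form a set of codimension at least $b_k+1$ in $J^k$.*

*Proof.* We add the codimensions degree by degree. Note that $n>s$ implies $s=p-1$.

- In degree $1$, the rank condition gives $(n-s+1)(p-s+1)=(p-s+1)+2(n-s)$.
- In each degree $2\le l\le k$, Lemma 2.1 gives at least $p-s+1$. Here we use $(A_l)$ if $s=n$, and $(C_l)$ if $s=p-1$.
- If $n>s$ and $2\le l\le m+1$, then $(D_l)$ improves this to $(p-s+1)+(n-s)$.

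The sum is $b_k$. If the rank is less than $s-1$, the contribution of degree $1$ is larger.

Let $k\ge3$, $n\ge p$ and $\operatorname{rank}f'(0)=p-2$. In $(D_2)$, we may assume that $x_j/|x_j|\to v\in N$, and $\Pi_j$ tends to the projection onto $(\operatorname{im}f'(0))^\perp$. Restricting $\Pi_jf'(x_j)/|x_j|$ to $N$ gives $Q(v,\cdot)=0$.

Put $\nu=n-s$, so that $\dim N=\nu+1$. Such a $Q$ is described by $\nu$ parameters for $\mathbb Rv$ and $\nu(\nu+1)$ for $\bar Q$, out of $(\nu+1)(\nu+2)$. Properties (i) and (ii) hold for almost all $\bar Q$, the second by parametric transversality. So the jets which are not ordinary satisfy at least $\nu+3$ conditions in degree $2$, instead of $\nu+2$. $\square$

Let $k=2m+1$ and $\operatorname{rank}f'(0)=s-1$. We call coordinates $(t,w,y)\in\mathbb R\times\mathbb R^{n-s}\times\mathbb R^{s-1}$ *adapted* if
$$f(t,0,0)=O(t^{k+1}),\qquad\partial_wf(t,0,0)=O(t^{m+1}).$$
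This depends only on the $k$-jets of $f$ and of the change of coordinates. In adapted coordinates, $A=\partial_yf(0)$ is injective, and
$$F(t,W,Y)=t^{-(k+1)}f(t,t^{m+1}W,t^{k+1}Y)$$
extends smoothly to $t=0$.

**LEMMA 2.5.** *Let $k$ be odd, and let $f$ be $k$-deceptive with an ordinary $k$-jet. Then adapted coordinates exist. In any adapted coordinates the following holds, where for $k=1$ we may first have to interchange $t$ with a component of $w$:*

$(E)$ *There is $(W,Y)$ with $F(0,W,Y)\le0$. For every such $(W,Y)$ there is $\lambda\in\Delta$ with $\lambda^TF(0,W,Y)=0$ and $\lambda^TF'(0,W,Y)=0$.*

*Proof.* Let $x_j$ be an improper sequence. We first construct the coordinates. For $k=1$, it is enough that $N$ be the $(t,w)$-space.

Let $k\ge3$. Being adapted is not affected by linear changes in $\mathbb R^p$. So we may write $f=(y,g)$, where $y$ is part of a coordinate system and $g'(0)=0$. Then $y_j$ and $g(x_j)$ are $o(|x_j|^k)$. If $n=s$, it follows that $g(t_j,0)=o(|t_j|^k)$, so the coordinates are adapted.

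If $n>s$, let the $t$-axis point along $v$. By (i), $\partial_w^2(\mu^Tg)(0)$ is invertible for some $\mu$. After subtracting a function of $t$ from $w$, we have $\partial_w(\mu^Tg)(t,0,0)=0$. The estimate on $\sigma(x_j)$ in Lemma 2.3 gives $\partial_wg(x_j)=o(|x_j|^{k/2})$. Hence $w_j=o(|x_j|^{k/2})$ and $|t_j|/|x_j|\to1$. Taylor's formula now gives
$$\partial_wg(t_j,0,0)=o(|t_j|^{k/2}),\qquad g(t_j,0,0)=o(|t_j|^k).$$
Since $g$ is smooth, the coordinates are adapted.

Now take any adapted coordinates. We claim that $t_j\ne0$ and that $W_j=w_j/t_j^{m+1}$ and $Y_j=y_j/t_j^{k+1}$ are bounded, along a subsequence.

For $k=1$, we may assume after an interchange that $w_j=O(t_j)$. If $t_j^2/|y_j|\to0$, then $f(x_j)/|y_j|$ has a limit point $AY\le0$ with $Y\ne0$. This contradicts $(P_1)$.

For $k\ge3$, put $\rho=|w|^2+|y|$ and $q(w)=\frac12\partial_w^2f(0)(w,w)$. Then
$$f=Ay+q(w)+O(t^{k+1}+|t|^{m+1}|w|)+o(\rho).$$
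If $t_j^{k+1}/\rho_j\to0$, then $f(x_j)/\rho_j$ has a limit point $AY+q(W)\le0$ with $|W|^2+|Y|=1$. By $(L)$ this vector is zero, so $W$ is a nonzero zero of $\bar Q$. By (ii), the map $(W,Y)\mapsto AY+q(W)$ is a submersion there, so it takes a value $<0$. This contradicts local weak efficiency, and the claim follows.

Since $k+1$ is even, a limit point $(W,Y)$ of $(W_j,Y_j)$ satisfies $F(0,W,Y)\le0$. For the same reason, local weak efficiency gives $\max F\ge0$ near every point $(0,W,Y)$, *for both signs of $t$*. Thus each point with $F(0,W,Y)\le0$ is a local minimizer of $\max F$ with value $0$. The multiplier rule gives $\lambda$. $\square$

We can now prove the main theorem.

**THEOREM 2.1.** *Suppose that $k\ge1$ satisfies (1.1). Then for generic $f$, a locally weakly efficient solution of (VP) is locally properly efficient if and only if it satisfies $(P_k)$.*

*Proof.* Inequality (1.1) says that $n\le b_k$ for even $k$, and $n\le b_k+1$ for odd $k$. By Remark 1.2, it suffices to put the $(k+2)$-jets of $k$-deceptive maps in a semialgebraic set of codimension at least $b_k+1$ for even $k$, and at least $b_k+2$ for odd $k$.

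A $k$-deceptive map which satisfies $(P_{k+1})$ has its $(k+1)$-jet in $V_{k+1}$, and $b_{k+1}\ge b_k+2$. So we need only consider maps which satisfy $(W_{k+1})$ but not $(P_{k+1})$.

*Step 1.* Let $V\subset J^k$ be semialgebraic and invariant under all $M_\varepsilon$, and let $\tilde V$ be its preimage in $J^{k+1}$. Let $B$ consist of the jets in $\tilde V$ which satisfy $(W_{k+1})$ but not $(P_{k+1})$. The map
$$(0,1)\times B\to\tilde V,\qquad(\varepsilon,T)\mapsto M_\varepsilon T$$
is injective. Indeed, if $M_\varepsilon T=M_{\varepsilon'}T'$ with $\varepsilon>\varepsilon'$, then $T'=M_{\varepsilon''}T$ with $\varepsilon''>0$, so $T$ would satisfy $(P_{k+1})$. Hence $\operatorname{codim}B\ge\operatorname{codim}V+1$.

With $V=V_k$, this proves the theorem for even $k$. For odd $k$, by Lemma 2.4, it disposes of the jets which are not ordinary.

*Step 2.* Let $k$ be odd. For each ordinary jet which admits adapted coordinates, select polynomial adapted coordinates of degree at most $k$, depending semialgebraically on the jet. For $k=1$ we also use the finitely many interchanges in Lemma 2.5. Then $(E)$ is a semialgebraic condition on the $(k+2)$-jet. We show that it has codimension at least $2$ over each $k$-jet.

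Let $c$ and $c'$ be the coefficients of $t^{k+1}$ and $t^{k+2}$ in $f(t,0,0)$, and fix all other Taylor coefficients. Then
$$F(0,W,Y)=c+F_0(W,Y),\qquad\partial_tF(0,W,Y)=c'+F_1(W,Y),$$
where $F_0$ and $F_1$ are fixed polynomial maps. For $j=1,2$, let $\Sigma_j$ be the set of $c$ such that, for some $I\subset\{1,\dots,p\}$, the map $(F_0)_I$ takes the value $-c_I$ at a point where its rank is at most $|I|-j$. Then $\operatorname{codim}\Sigma_j\ge j$.

The vector $\lambda$ in $(E)$ is supported on $I=\{i:F_i(0,W,Y)=0\}$ and annihilates $F_0'(W,Y)$. So $(E)$ implies $c\in\Sigma_1$. For $c\in\Sigma_1\setminus\Sigma_2$, fix one point with $c+F_0(W,Y)\le0$, if there is any. At most one $\lambda\in\Delta$ has the two properties just stated, and it does not depend on $c'$. So $(E)$ confines $c'$ to the hyperplane $\lambda^T(c'+F_1(W,Y))=0$. Thus the pairs $(c,c')$ satisfying $(E)$ have codimension at least $2$. $\square$

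For compact $S$ we obtain a global statement.

**COROLLARY 2.1.** *Let $S$ be compact and let (1.1) hold. For generic $f$, an efficient solution $\bar x$ is properly efficient if and only if $(P_k)$ holds at every $x$ with $f(x)=f(\bar x)$.*

*Proof.* Necessity is clear. If $\bar x$ is not properly efficient, there are $x_j$ with $M_{1/j}(f(x_j)-f(\bar x))<0$. A limit point $x$ has $f(x)\le f(\bar x)$, so $f(x)=f(\bar x)$. It is efficient and not locally properly efficient, so $(P_k)$ fails there. $\square$

Inequality (1.1) holds for all $n$ exactly when $p\le k+2\lceil k/2\rceil+1$. In particular, order $\lfloor p/2\rfloor$ always suffices. This last statement survives inequality constraints.

**COROLLARY 2.2.** *Let $S\subset\mathbb R^d$ be given by finitely many $C^\infty$ equations and inequalities whose active gradients are linearly independent at every point of $S$. Define $(W_k)$ and $(P_k)$ with $x\in S$, and let $k=\lfloor p/2\rfloor$. Then the conclusion of Theorem 2.1 holds for generic $f\in C^\infty(\mathbb R^d,\mathbb R^p)$.*

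*Proof.* Near a point of a stratum of dimension $n_0$, the set $S$ has a chart onto a neighborhood of $0$ in some $\mathbb R^{n_0}\times\mathbb R^l_+$. In Lemma 2.2, minimize over the part of the ball in $S$. The multiplier rule then holds along the open face containing $x_j$. In the proof of Lemma 2.3, one face occurs for infinitely many $\varepsilon$. So the restriction of a $k$-deceptive map to the span of some face satisfies $(C_k)$.

In particular, $f'(0)$ has rank at most $p-2$ on $\mathbb R^{n_0}$. By Lemma 2.1, these jets have codimension at least $2k+2\max\{n_0-p+1,0\}\ge n_0$. If $(P_{k+1})$ holds, the same count gives two more conditions. If it fails, Step 1 above gives one more. So a generic map avoids these jets along the stratum. $\square$

Next we consider the condition of Lee and Kim.

**THEOREM 2.2.** *Suppose that $3n\le2p+2$ or $n\ge2p-6$. Then for generic $f$, a locally weakly efficient solution of (VP) is locally properly efficient if and only if it satisfies $(L)$.*

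*Proof.* Put $\nu=|n-p+1|$. The hypothesis says that $n\le2\nu+4$. Let $0$ be locally weakly efficient, not locally properly efficient, and satisfy $(L)$. We show that a finite jet of $f$ lies in a fixed semialgebraic set of codimension at least $2\nu+5$.

If $(P_2)$ holds, the proof of Theorem 2.1 gives codimension at least $b_2+1\ge2\nu+5$. So assume that $(P_2)$ fails.

By $(L)$ with $v=0$ and Stiemke's theorem, $\lambda_0^Tf'(0)=0$ for some $\lambda_0>0$. Since $M_\varepsilon^{-1}\lambda_0>0$ for small $\varepsilon$, $(P_1)$ holds. Thus $f$ is $1$-deceptive and $\operatorname{rank}f'(0)\le s-1$. Smaller rank has codimension $(n-s+2)(p-s+2)\ge2\nu+6$, so let the rank be $s-1$.

Consider the cone
$$C=\{f'(0)u+f''(0)(v,v):u\in\mathbb R^n,\ v\in N\}.$$
By $(L)$, it meets $-\mathbb R^p_+$ only at $0$. We claim that no $\lambda>0$ is nonnegative on $C$. Otherwise choose $\varepsilon>0$ with $M_\varepsilon^{-1}\lambda>0$. At points where $M_\varepsilon f(x)<0$, we have
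$$|f(x)|\le-\text{const}\cdot\lambda^Tf(x)=O(|x|^2).$$
So $\operatorname{dist}(x,N)=O(|x|^2)$ there. This gives $\lambda^Tf(x)\ge-O(|x|^3)$, and hence $f(x)=O(|x|^3)$. Then $(P_2)$ would hold.

If $n=s$, then $N$ is a line and $C$ is polyhedral, so such a $\lambda$ would exist. Hence $n\ge p$, the map $Q$ has two components, and the rank condition has codimension $2\nu+2$. We need three more conditions.

The joint range of two real quadratic forms is convex [18], so $C$ is convex. By separation, some $\lambda\in\Delta$ is nonnegative on $C$. It has a zero component, so it is one of the two endpoints of the segment $\{\mu\in\Delta:\mu^Tf'(0)=0\}$. Lemma 2.5 with $k=1$, together with $(L)$, gives $(W,Y)$ with $F(0,W,Y)=0$. Thus $v=(1,W,0)$ satisfies $Q(v)=0$, and it lies in the kernel of the positive semidefinite form $\lambda^TQ$. There are three cases.

(a) This kernel has dimension at least $2$. That is a condition of codimension $3$ on $Q$.

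(b) $Q(v,\cdot)=0$. As in Lemma 2.4, this has codimension $\nu+2\ge3$.

(c) Neither (a) nor (b) holds. The singularity of $\lambda^TQ$ and the vanishing of the other component of $Q$ on its kernel are two conditions. The $2$-jet determines $(W,Y)$ up to finitely many choices. The multiplier in $(E)$ annihilates $Q(v,\cdot)$, so it equals $\lambda$. Then $\lambda^T\partial_tF(0,W,Y)=0$ is a third condition, on the coefficient of $t^3$. $\square$

We now drop the assumption that the point is known to be weakly efficient. Put $r=\min\{n,p\}$.

**THEOREM 2.3.** (1) *If $k(p-r+1)>r$, then for generic $f$ every point satisfying $(P_k)$ is locally properly efficient.*

(2) *If $k>r$, then for generic $f$ every point satisfying $(W_k)$ is locally efficient. More precisely, $\max f(x)\ge c|x|^k$ near such a point, for some $c>0$.*

*Proof.* By Lemma 2.1 and the rank condition in degree $1$, the jets satisfying $(B_k)$ have codimension at least $n-p+k$ if $n\ge p$, and at least $k(p-n+1)$ if $n\le p$. With Lemma 2.3, this gives (1).

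Suppose that $(W_k)$ holds and the estimate in (2) fails. Apply Lemma 2.2 to $f$, and pass to a subsequence with a constant active set $I$. Then $f_I$ satisfies $(B_k)$. The bounds above remain valid with $|I|\ge1$ in place of $p$, and they exceed $n$ when $k>r$. $\square$

## 3. Sharpness of Theorems 2.1, 2.2 and 2.3

We show that outside the stated ranges each theorem fails on an open set of problems. For Theorems 2.1 and 2.3, no other necessary condition of order $k$ can do better.

**THEOREM 3.1.** *Suppose that (1.1) fails. Then every $f$ in some nonempty open subset of $C^\infty(S,\mathbb R^p)$ has an efficient solution $\bar x$ such that*

(1) *$\bar x$ is not locally properly efficient for $f$;*

(2) *$\bar x$ is locally properly efficient for a $C^\infty$ map with the same $k$-jet at $\bar x$.*

*Proof.* Put $a=2\lceil k/2\rceil+2$. In a chart with coordinates $(t,w,y)\in\mathbb R\times\mathbb R^{n-s}\times\mathbb R^{s-1}$, consider the model
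$$f=\Big(y,\ g-\sum_iy_i,\ h\Big)\in\mathbb R^{s-1}\times\mathbb R\times\mathbb R^{p-s},\tag{3.1}$$
$$g=|w|^2+t^a+\sum_{j=1}^{a-2}\alpha_jt^j,\qquad h=-t^{k+1}e+\sum_{j=1}^kt^j\beta_j+\sum_{j=0}^mt^j\langle\gamma_j,w\rangle e.$$
Here the $\alpha_j$ and the entries of $\beta_j\in\mathbb R^{p-s}$ and $\gamma_j\in\mathbb R^{n-s}$ are distinct components of $y$. There are enough components precisely because (1.1) fails. Note that $h$ is scalar whenever $w$ is present.

Choose a cutoff function $0\le\chi\le1$, supported in a small box and equal to $1$ near $0$. Extend the model to $S$ as $\chi f+(1-\chi)e$.

Let $f$ now be any map close to this extension. Near $0$, take $f_1,\dots,f_{s-1}$ as the coordinates $y$, and define $g$ and $h$ by (3.1). Subtract a function of $(t,y)$ from $w$ so that $\partial_wg=0$ on $w=0$. These coordinate changes are close to the identity. So on a fixed box,
$$|\partial_{y_i}g|\le\tfrac12,\qquad\partial_w^2g\succeq I,\qquad\partial_t^ag\ge\tfrac12a!.$$
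On $w=0$, consider the equations
$$\partial_t^jg=0\ \ (1\le j<a),\qquad\partial_t^jh=0\ \ (1\le j\le k),\qquad\partial_t^j\partial_wh=0\ \ (0\le j\le m).\tag{3.2}$$
For the model they hold at $0$, and their Jacobian in $(t,\alpha,\beta,\gamma)$ is invertible there. So for $f$ they have a solution $\bar x$ near $0$.

Move $\bar x$ and $f(\bar x)$ to the origins. Writing $|y|_1=\sum|y_i|$, we have on the box
$$f_s+2\sum_{i<s}\max\{f_i,0\}=g+|y|_1\ge\tfrac12\big(|y|_1+|w|^2+t^a\big).\tag{3.3}$$
Hence $\max_{i\le s}f_i>0$ on the box, except at $\bar x$. For the extended model, this maximum is bounded below by a positive constant outside any fixed neighborhood of $0$. So for $f$ it is also positive outside the box, and $\bar x$ is efficient.

By (3.2), there is a vector $\kappa$ close to $e$ such that
$$g=O(|y|+|w|^2+t^a),\qquad h=-t^{k+1}\kappa+O\big(|y|+|w|^2+|t|^{m+1}|w|+|t|^{k+2}\big).\tag{3.4}$$
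On the positive $t$-axis, the gain has order $t^{k+1}$ and all losses are $O(t^{k+2})$. This proves (1).

The map $\hat f=f+(0,t^{2m+2},t^{k+1}\kappa)$ has the same $k$-jet as $f$. Put $\omega=|y|+|w|^2+t^{2m+2}$. By (3.3), $\max\hat f\ge c\,\omega$ with $c>0$, and by (3.4), $|\hat f|=O(\omega)$. So $\hat f$ has no improper sequence, which proves (2). $\square$

**THEOREM 3.2.** *Suppose that $(2p+3)/3\le n\le2p-7$. Then every $f$ in some nonempty open subset of $C^\infty(S,\mathbb R^p)$ has an efficient solution which satisfies $(L)$ and is not locally properly efficient.*

*Proof.* Repeat the construction above with $k=2$, omitting $\gamma_1$ and the equation $\partial_t\partial_wh=0$. This requires $s\ge3+2(p-s)+(n-s)$, which follows from the hypothesis. As before, $\bar x$ is efficient and not locally properly efficient, and (3.3) holds. Moreover,
$$f=O(|y|+|w|^2+|t||w|+|t|^3).$$
Suppose that $f=\tau^2z/2+o(\tau^2)$ along a parabola $\tau v+\tau^2u/2$, with $z\le0$. By (3.3), $|y|+|w|^2=o(\tau^2)$ along it. The last estimate then gives $z=0$, so $(L)$ holds. $\square$

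**EXAMPLE 3.1.** The smallest case of Theorem 3.2 is $(n,p)=(5,6)$. The model is
$$f(t,y)=\Big(y_1,\ y_2,\ y_3,\ y_4,\ \ t^4+y_1t+y_2t^2-\sum_{i=1}^4y_i,\ \ -t^3+y_3t+y_4t^2\Big).$$
By Theorem 3.1 and its proof, every nearby problem has a locally efficient, improper solution which no second order necessary condition for local proper efficiency can reject.

**REMARK 3.1.** For $k=2$, (1.1) says that $3n\le2p+2$ or $2n\ge3p-7$. So when $(3p-7)/2\le n\le2p-7$, second derivatives generically decide whether a locally efficient solution is locally proper, although $(L)$ does not.

**THEOREM 3.3.** (1) *If $k(p-r+1)\le r$, then every $f$ in some nonempty open subset of $C^\infty(S,\mathbb R^p)$ has a point which is not locally weakly efficient, but which is locally properly efficient for a $C^\infty$ map with the same $k$-jet.*

(2) *If $k\le r$, the same holds with "locally efficient" in place of "locally properly efficient".*

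*Proof.* (1) Use coordinates $(t,w,y)\in\mathbb R\times\mathbb R^{n-r}\times\mathbb R^{r-1}$ and the model
$$f=\Big(y,\ g-\Big(\sum_iy_i\Big)e\Big),\qquad g=(|w|^2-t^{k+1})e+\sum_{j=1}^kt^j\beta_j\in\mathbb R^{p-r+1}.$$
The first entry of $\beta_k$ is $0$, and the other entries of the $\beta_j$ are distinct components of $y$. The map $g$ is scalar whenever $w$ is present.

As in Theorem 3.1, every nearby map has, in adjusted coordinates, a point on $w=0$ where $\partial_t^jg=0$ for $1\le j\le k$. After translation, $g(t,0,0)=-t^{k+1}\kappa+O(|t|^{k+2})$ with $\kappa$ close to $e$. Fix a small $\delta>0$. Then $f<0$ on the curve $w=0$, $y=-\delta t^{k+1}e$ for small $t>0$.

Now add $t^{k+1}\kappa+Kt^{2m+2}e$ to $g$, with $K$ large. This preserves the $k$-jet. As in (3.3), the new map $\hat f$ satisfies $\max\hat f\ge c\,\omega$ and $|\hat f|=O(\omega)$, where $\omega=|y|+|w|^2+t^{2m+2}$. So the point is locally properly efficient for $\hat f$.

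(2) Use the construction in (1) with $r$ objectives, and adjoin $p-r$ objectives equal to $-t$. After a small perturbation these are still negative on the curve above. The inequality $\max\hat f\ge c\,\omega$ remains true, and it gives local efficiency for $\hat f$. $\square$

**REMARK 3.2.** The exact ranges above concern manifolds without boundary. With inequality constraints, we have proved only the sufficient order in Corollary 2.2.
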